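\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\F{\mathbb{F}}
\newcommand{\ve}[1]{\mathbf{#1}}

\title{Integer matrices that are not completely positive can require
certificates of superexponential complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetric matrix $M$ is completely positive if $M=YY^T$ for an entrywise
non-negative matrix $Y$. If it is not, then some rational copositive matrix has
negative inner product with $M$ and thereby certifies this fact. We determine how
many bits such a certificate needs: for integer matrices of binary encoding length
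at most $L$, the shortest certificate has length $L^{\Theta(L)}$ in the worst case.
For the dual property, failure of copositivity, $O(L^{3/2})$ bits are known to
suffice. Our construction also gives integer matrices which have rational
factorizations $YY^T$ with $Y\geq0$, but only ones of length $L^{\Omega(L)}$.
\end{abstract}

\section{Introduction}

A symmetric matrix $M\in\R^{n\times n}$ is {\itshape completely positive} if it has a
{\itshape cp-factorization}
\[
M=\ve y_1\ve y_1^T+\dots+\ve y_k\ve y_k^T\quad\text{with }\ve y_1,\dots,\ve y_k\in\R^n_{\geq0}.
\]
These matrices form a closed convex cone. With respect to
$\langle A,M\rangle=\sum_{i,j}a_{ij}m_{ij}$, its dual consists of the {\itshape copositive}
matrices, that is, the symmetric $A$ with $\ve x^TA\ve x\geq0$ on $\R^n_{\geq0}$.
Hence $M$ fails to be completely positive exactly if
\begin{equation}\label{cert}
\langle A,M\rangle<0\quad\text{for some copositive }A.
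\end{equation}
Adding a small positive multiple of the identity to $A$ shows that the solutions of
(\ref{cert}), if there are any, form a set with interior points. A rational solution
will be called a {\itshape certificate} for $M$.

For a standard example let $Z$ be the adjacency matrix of the $5$-cycle and $J$ the
matrix of all ones. The matrix $M=5I+3Z$ is non-negative and positive definite, so it
passes both obvious tests for complete positivity. But the Horn matrix $J-2Z$ is
copositive \cite{HN}, and $\langle J-2Z,M\rangle=-5$.

An integer $k$ takes $\lceil\log_2(|k|+1)\rceil+1$ bits to write down, and a rational
number is written as a pair of integers. The {\itshape encoding length} or
{\itshape complexity} of a list of vectors, or of the upper triangle of a symmetric
matrix, is the total number of bits in its entries. Murty and Kabadi \cite{MK} showed
that failure of copositivity is NP-complete. Vilkas \cite{V} made the underlying bound
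explicit: if an integer matrix of encoding length $L$ is not copositive, then a vector
of complexity at most $17L^{3/2}$ shows this. Here we answer the same question for the
dual cone.

Dickinson and Gijben \cite{DG} proved that testing complete positivity is NP-hard, and
left open whether it is in NP. Finding cp-factorizations and finding separating
copositive matrices are both among the problems discussed in \cite{BDS}. Dutour
Sikiri\'c, Sch\"urmann and Vallentin showed that rational matrices in the interior of
the cone have rational cp-factorizations \cite{DSV1}, and gave an exact procedure
which searches for such a factorization or for a certificate \cite{DSV2}. In
semidefinite and polynomial optimization, repeated squaring is well known to force
solutions of exponential length. This idea is due to Khachiyan, see \cite{PK,BDH}.
In (\ref{cert}), however, we cannot prescribe any constraints apart from one linear
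inequality. It turns out that this single inequality can force even more than
exponentially many bits.

\section{Forcing very long certificates}

Our main result gives the worst-case complexity of certificates up to a constant factor
in the exponent.

\begin{theorem}\label{thm}
There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}[\upshape(a)]
\item Every symmetric integer matrix of encoding length at most $L$ that is not completely
positive has a certificate of complexity at most $L^{CL}$. For every sufficiently large $L$,
one of these matrices has no certificate of complexity less than $L^{cL}$.
\item Let $n,H\geq2$. Every symmetric integer $n\times n$ matrix with entries in $[-H,H]$ that
is not completely positive has a certificate of complexity at most $n^{Cn^2}\log_2H$. If $n$ is
sufficiently large and $H\geq n^C$, one of these matrices has no certificate of complexity
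less than $n^{cn^2}\log_2H$.
\end{enumerate}
\end{theorem}

The same construction applies to factorizations.

\begin{theorem}\label{thm2}
There is a constant $c>0$ such that for every sufficiently large $L$ some integer matrix of
encoding length at most $L$ has a rational cp-factorization, but none of complexity less
than $L^{cL}$.
\end{theorem}

A chain of $L$ squarings only produces numbers with $2^{O(L)}$ bits. To get further, we fit
$\Omega(n^2)$ steps into a matrix of order $n$ and encoding length $O(n^2)$, each of which raises
a small number to a power $q=n^{\Omega(1)}$. A step is a linear matrix inequality which reads
its input $q$ times (Lemma \ref{ladder}). There is no room for $q$ copies of the input, so
we recover it in $q$ disjoint ways from a code of constant rate (Lemma \ref{system}). The
symbols of the code become matrix entries, placed so that they do not interfere
(Lemma \ref{graph}). A few extra rows then turn the whole system into a question of complete
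positivity (Lemma \ref{select}). A similar logarithmic gain in the exponent is known for
linear systems with coefficients $\pm1$, see \cite{H,AV}.

All implied constants below are absolute. We begin with the upper bound, which follows quickly
from known results.

\begin{lemma}\label{upper}
Let $n,H\geq2$. A symmetric $M\in\Z^{n\times n}$ with entries in $[-H,H]$ that is not completely
positive has a certificate of complexity at most $n^{O(n^2)}\log_2H$.
\end{lemma}
\begin{proof}
By the criterion of Cottle, Habetler and Lemke \cite{CHL}, a symmetric matrix fails to be
copositive if and only if some principal submatrix has negative determinant and non-negative
adjugate. So copositivity depends only on the signs of the minors. As the solution set of
(\ref{cert}) has interior points, it contains a matrix $A_0$ with no vanishing minor. Every
rational symmetric $A$ with $\langle A,M\rangle<0$ whose minors have the same signs as those
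of $A_0$ is a certificate.

These conditions form a solvable system of strict inequalities of degree at most $n$ in
$n(n+1)/2$ unknowns, with integer coefficients of $O(n\log n+\log H)$ bits. By
\cite[Thm.\ 4.1.2]{BPR}, a solvable system of strict inequalities of degree at most $\delta\geq2$
in $k$ unknowns, with integer coefficients of at most $\tau$ bits, has a rational solution
whose coordinates have $\tau\delta^{O(k)}$ bits. The claim follows.
\end{proof}

For the lower bound, let $q$ be a prime, to be chosen later. For $0<\rho<1$ put
\[
a(\rho)=\frac{1+\rho}{1-\rho},\qquad b(\rho)=\frac{1-\rho}{1+\rho}.
\]
We use the following linear forms in $\ve z=(z_0,\dots,z_q)$:
\[
u_j=z_{j-1}-z_j,\quad v_j=z_{j-1}+z_j\quad(1\leq j\leq q),\qquad u_0=z_0-z_q,\quad v_0=z_0+z_q.
\]
The next lemma is a version of the classical rule for joining equal sections of a transmission
line. For $q=2$ it describes the passage from two numbers to their arithmetic and harmonic means.

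\begin{lemma}\label{ladder}
Let $a=a(\rho)$, $b=b(\rho)$, $a'=a(\rho^q)$ and $b'=b(\rho^q)$. For all $\ve z\in\R^{q+1}$,
\begin{equation}\label{lad}
a\sum_{j=1}^qu_j^2+b\sum_{j=1}^qv_j^2\ \geq\ a'u_0^2+b'v_0^2.
\end{equation}
For $z_j=\rho^j/2$ and $\omega=4/(1-\rho^{2q})$ we have
\begin{equation}\label{mult}
\omega\sum_{j=1}^qu_j^2=b,\qquad\omega\sum_{j=1}^qv_j^2=a,\qquad
\omega u_0^2=b',\qquad\omega v_0^2=a'.
\end{equation}
\end{lemma}
\begin{proof}
Comparing coefficients gives
\begin{equation}\label{sec}
a(x-y)^2+b(x+y)^2=2(x^2-y^2)+\frac{4(\rho x-y)^2}{1-\rho^2}.
\end{equation}
So the left hand side of (\ref{lad}) equals
\[
2(z_0^2-z_q^2)+\frac4{1-\rho^2}\sum_{j=1}^q(\rho z_{j-1}-z_j)^2.
\]
Since $\rho^qz_0-z_q=\sum_{j=1}^q\rho^{q-j}(\rho z_{j-1}-z_j)$, the Cauchy--Schwarz inequality yields
\[
(\rho^qz_0-z_q)^2\leq\frac{1-\rho^{2q}}{1-\rho^2}\sum_{j=1}^q(\rho z_{j-1}-z_j)^2.
\]
Now (\ref{lad}) follows from (\ref{sec}) with $\rho^q$ in place of $\rho$. The equations
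(\ref{mult}) are obtained by summing geometric series.
\end{proof}

We chain these inequalities together. Let $G$ and $h$ be positive integers and set
\[
N=2q^2G-1,\qquad\rho_t=(2h+1)^{-q^t},\qquad a_t=a(\rho_t),\quad b_t=b(\rho_t)\qquad(0\leq t\leq N).
\]
In particular $a_0=(h+1)/h$. Write each $t$ as $2(q^2g+p)+\sigma$ with $0\leq g<G$,
$0\leq p<q^2$ and $\sigma\in\{0,1\}$, and say that $t$ lies in the {\itshape block} $(g,\sigma)$.
The two digits of $p$ in base $q$ identify each block with the plane $\F_q^2$. By a {\itshape line}
we mean one of the $q^2$ non-vertical lines of a block.

Introduce unknowns $\alpha_t,\beta_t$ for every $t$, unknowns $\alpha_\lambda,\beta_\lambda$ for
every line $\lambda$, and one more unknown $\gamma$, which we assign to the block of $N$. Every block
then has at most $4q^2+1$ unknowns. The vector of all unknowns is denoted by $\ve w=(w_e)_e$.
If $\lambda$ is the line through $t$ with slope $j\in\{1,\dots,q\}$, abbreviate
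\[
\alpha_{t,j}=\alpha_\lambda-\sum_{t'\in\lambda\setminus\{t\}}\alpha_{t'},\qquad
\beta_{t,j}=\beta_\lambda-\sum_{t'\in\lambda\setminus\{t\}}\beta_{t'}.
\]
These expressions will serve as $q$ copies of $\alpha_t$ and $\beta_t$. Replacing copies by disjoint
recovery sets is an idea from coding theory, see \cite{FVY}. Consider the following $3(N+1)$
quadratic forms in $\ve z$, whose coefficients are linear in $\ve w$:
\begin{align*}
F_t&=\sum_{j=1}^q\big(\alpha_{t,j}u_j^2+\beta_{t,j}v_j^2\big)-\alpha_{t+1}u_0^2-\beta_{t+1}v_0^2
&&(0\leq t<N),\\
F_N&=\alpha_Nz_0^2+\beta_Nz_1^2-\gamma z_0z_1,\\
F_{\lambda,\alpha}&=\Big(\sum_{t\in\lambda}\alpha_t-\alpha_\lambda\Big)z_0^2,\qquad
F_{\lambda,\beta}=\Big(\sum_{t\in\lambda}\beta_t-\beta_\lambda\Big)z_0^2&&(\lambda\text{ a line}).
\end{align*}
Let $\mathcal F$ be the set of their indices. Two lines through $t$ have no other common point, and
$t+1$ lies in a different block than $t$. So no unknown occurs twice in the same form, and for
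$s\in\mathcal F$ we can write
\begin{equation}\label{once}
F_s(\ve w,\ve z)=\sum_{e\in E_s}w_e\,f_{s,e}(\ve z)\,f'_{s,e}(\ve z),\qquad|E_s|\leq2q^2+2.
\end{equation}
Here $f_{s,e}$ is one of $u_j,v_j,z_0,z_1$ and $f'_{s,e}=\pm f_{s,e}$, except that for $\gamma$ the two
factors are $z_0$ and $-z_1$. The set $E_s$ involves at most one block for each value of $\sigma$.

\begin{lemma}\label{system}
Let $\ve w^*$ be given by $\alpha_t=a_t$, $\beta_t=b_t$, $\alpha_\lambda=\sum_{t\in\lambda}a_t$,
$\beta_\lambda=\sum_{t\in\lambda}b_t$ and $\gamma=2$. Then all the forms $F_s(\ve w^*,\cdot\,)$ are
positive semi-definite. Moreover, there are rational weights $\omega_s\in[0,5q]$ and rational vectors
$\ve z^{(s)}$, at which all factors $f_{s,e},f'_{s,e}$ lie in $[-1,1]$, such that for all $\ve w$
\begin{align}
\sum_{s\in\mathcal F\setminus\{N\}}\omega_sF_s(\ve w,\ve z^{(s)})
&=b_0\alpha_0+a_0\beta_0-b_N\alpha_N-a_N\beta_N,\label{tele}\\
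\omega_NF_N(\ve w,\ve z^{(N)})&=b_N\alpha_N+a_N\beta_N-\gamma.\label{last}
\end{align}
\end{lemma}
\begin{proof}
At $\ve w^*$ the forms belonging to lines vanish, $F_N$ equals $b_N(a_Nz_0-z_1)^2$, and
$\alpha_{t,j}=a_t$, $\beta_{t,j}=b_t$. Together with (\ref{lad}) this gives the first claim.

For $t<N$ take $\omega_t$ and $\ve z^{(t)}$ from (\ref{mult}) with $\rho=\rho_t$. As
$\rho_t\leq\frac13$, we have $\omega_t\leq5$. For the forms belonging to lines take
$\ve z^{(s)}=(1,0,\dots,0)$. Their values at this vector satisfy
$\alpha_{t,j}=\alpha_t-F_{\lambda,\alpha}$ and $\beta_{t,j}=\beta_t-F_{\lambda,\beta}$, where
$\lambda=\lambda(t,j)$ is the line through $t$ with slope $j$. Hence (\ref{mult}) shows that
$\omega_tF_t(\ve w,\ve z^{(t)})$ equals
\[
(b_t\alpha_t+a_t\beta_t)-(b_{t+1}\alpha_{t+1}+a_{t+1}\beta_{t+1})
-\sum_{j=1}^q\omega_t\big(u_j^2F_{\lambda(t,j),\alpha}+v_j^2F_{\lambda(t,j),\beta}\big).
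\]
Sum over $t<N$. The first two terms telescope. Since a line has $q$ points and $|u_j|,|v_j|\leq1$,
each form belonging to a line is subtracted with a total coefficient in $[0,5q]$. Taking this
coefficient as its weight gives (\ref{tele}). For (\ref{last}) take $\omega_N=a_N\leq2$ and
$\ve z^{(N)}=(b_N,1,0,\dots,0)$.
\end{proof}

Next we need a place for each unknown in a symmetric matrix. A matching in a graph is
{\itshape induced} if the graph has no further edges between its endpoints. The following
construction is due to Alon, Moitra and Sudakov \cite{AMS}. We include a proof because we need
the numbering.

\begin{lemma}\label{graph}
Let $d,\kappa$ be positive integers with $\kappa\leq d/6$, and let $\nu=8^d$. There is a bipartite graph
with $\nu$ vertices on each side whose edges are partitioned into $G$ induced matchings of size $2^\kappa$,
where $\nu^2/2^{\kappa+1}\leq G\leq\nu^2/2^\kappa$. Given a fixed string of $O(d^2)$ bits, one can test
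adjacency, and compute the $i$th edge of the $g$th matching, in time polynomial in $d$.
\end{lemma}
\begin{proof}
Take a maximal subspace of $\F_2^d$ all of whose non-zero vectors have weight at least $d/4$. By
maximality, every vector is at distance less than $d/4$ from it. There are at most $2^{5d/6}$ vectors
of weight less than $d/4$, since the binary entropy of $\frac14$ is below $\frac56$. So the subspace has
dimension at least $d/6$. Let $\mathcal C$ be a $\kappa$-dimensional subspace of it. The fixed string
is a basis of $\mathcal C$.

Let $\Omega=(\F_2^3)^d$, and call a word $u\in\Omega$ {\itshape good} if fewer than $d/4$ of its $d$ letters
are zero. By Markov's inequality at least half of all words are good. Take a copy of $\Omega$ for each
side, and join $x$ on the left to $y$ on the right if $x+y$ is good.

For good $u$, the linear map $c\mapsto cu=(c_iu_i)_i$ is injective on $\mathcal C$. Every coset $X$ of its
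image gives a matching $\{(x,x+u):x\in X\}$ of size $2^\kappa$, and these matchings partition the edges.
If $x,x'\in X$ are distinct, then $x+(x'+u)=cu+u$ for some non-zero $c\in\mathcal C$. This word vanishes
on the support of $c$, so it is not good. Hence the matchings are induced.

The number of good words with a given prefix is an explicit binomial sum. So the good word with a given
lexicographic rank can be found letter by letter in polynomial time. The cosets are numbered by the vectors
of a complementary subspace, which Gaussian elimination provides.
\end{proof}

From now on let $4q^2<2^\kappa\leq8q^2$, assume $\kappa\leq d/6$, and take $G$ from Lemma \ref{graph}.
Let $\Gamma$ consist of two disjoint copies of that graph, on the vertex set $\{1,\dots,m\}$ with $m=4\nu$.
Then
\begin{equation}\label{count}
N+1\geq m^2/128\qquad\text{and}\qquad|\mathcal F|\leq m^2.
\end{equation}
Identify the unknowns of block $(g,\sigma)$, in a fixed order, with distinct edges of the $g$th matching in
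copy $\sigma$. Every set $E_s$ becomes an induced matching of $\Gamma$. Let $I_s$ be the set of its
endpoints, so that $|I_s|\leq r:=4q^2+4$.

Define $\ve x_s(\ve z)\in\R^m$ by putting $f_{s,e}(\ve z)$ at the left and $f'_{s,e}(\ve z)$ at the right
endpoint of each $e\in E_s$, and zero elsewhere. Let $V_s$ be the image of this linear map. Among the vectors
supported on $I_s$, it is cut out by {\itshape short equations}, by which we mean homogeneous linear
equations with at most four terms and coefficients $\pm1$. Indeed, we need equations $x_i=\pm x_{i'}$ for
coordinates which carry the same linear form up to sign, and for $s=t<N$ also
\[
v_j-u_j=v_{j+1}+u_{j+1}\ \ (1\leq j<q),\qquad v_0+u_0=v_1+u_1,\qquad v_0-u_0=v_q-u_q.
\]

We enlarge $\mathcal F$ to a set $\mathcal P$ of {\itshape patterns} by adding all sets $s$ of one or two
vertices. For these let $I_s=s$. If $s$ is an edge, let $V_s=\{\ve 0\}$, and otherwise let $V_s$ consist of
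all vectors supported on $s$.

Let $A^*$ be the symmetric $m\times m$ matrix which has the entry $w^*_e$ on each edge $e$ that carries an
unknown, and zeros elsewhere. As $E_s$ is induced, (\ref{once}) gives
$\ve x_s(\ve z)^TA^*\ve x_s(\ve z)=2F_s(\ve w^*,\ve z)$. On the added spaces the quadratic form of $A^*$
vanishes. Thus Lemma \ref{system} implies
\begin{equation}\label{psd}
\ve x^TA^*\ve x\geq0\quad\text{for all }\ve x\in V_s\text{ and }s\in\mathcal P.
\end{equation}

The last lemma forces the vectors of a cp-factorization to follow these patterns. That complete positivity
can enforce linear, binary and complementarity constraints on each factor is an idea of Burer \cite{B}. Here we
also have to prescribe every entry of the matrix, and to use very few auxiliary rows. We write the first $2m$
coordinates of a vector $\ve y$ as $(\ve x^+,\ve x^-)$, put $\pi(\ve y)=\frac12(\ve x^+-\ve x^-)$, and denote the
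indicator vector of $I_s$ by $\ve 1_s$.

\begin{lemma}\label{select}
For some $n_0\leq2m+(qd)^{O(1)}$ there are vectors $\ve c_s\in\Z^{n_0}$, $s\in\mathcal P$, and a matrix
$K\in\Z^{n_0\times m}$, all with entries in $[-4r,4r]$, such that the following holds.
\begin{enumerate}[\upshape(i)]
\item For all $\ve x\in\R^m$, the first $2m$ coordinates of $\ve c_s+K\ve x$ are $(\ve 1_s+\ve x,\ \ve 1_s-\ve x)$.
\item If $\ve x\in V_s\cap[-1,1]^m$, then $\ve c_s+K\ve x\geq\ve 0$.
\item Let $\mu_s\in\R$, let $S$ be symmetric, and suppose that
\[
\sum_{s\in\mathcal P}\mu_s\ve c_s\ve c_s^T+KSK^T=\sum_l\ve y_l\ve y_l^T\quad\text{with all }\ve y_l\geq\ve 0.
\]
Then $S=\sum_l\pi(\ve y_l)\pi(\ve y_l)^T$, and each $\pi(\ve y_l)$ lies in one of the spaces $V_s$.
\end{enumerate}
\end{lemma}
\begin{proof}
A {\itshape test} is a residue class in $\{1,\dots,m\}$ modulo one of the first $r\lceil\log_2m\rceil+1$ primes.
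Given a pattern $s$ and a vertex $i$, the product $\prod_{i'\in I_s\setminus\{i\}}|i-i'|$ is at most $m^r$, so
one of these primes does not divide it. Hence some test contains $i$ and no element of $I_s\setminus\{i\}$.
Let $T(s,i)$ be the first such test. A {\itshape relation} is an expression
\[
R(\ve x)=\sum_{k=1}^4\varepsilon_k\sum_{i\in T_k}x_i
\]
with tests $T_k$ and $\varepsilon_k\in\{0,\pm1\}$. There are $(qd)^{O(1)}$ tests and relations.

Say that $s$ {\itshape blocks} the tests disjoint from $I_s$. Say that it {\itshape activates} the relations
obtained from the short equations of $V_s$ on replacing each $x_i$ by the sum over $T(s,i)$. Then $\ve x\in V_s$
if and only if $\ve x$ vanishes at all elements of blocked tests and $R(\ve x)=0$ for all activated $R$.

Name the patterns by strings of $O(d)$ bits, letting unused strings name the pattern $\{1\}$. By Lemma \ref{graph},
the blocked tests and activated relations can be computed from the name in time $(qd)^{O(1)}$. They are therefore
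computed by a circuit of $(qd)^{O(1)}$ NAND gates, with an output wire $p_T$ for each test and $p_R$ for each
relation.

The coordinates of $\R^{n_0}$ are $\ve x^+,\ve x^-$, a coordinate $\theta$, two coordinates $p,\bar p$ for every
wire, and one slack variable for each inequality in the following list:
\begin{align*}
&p+\bar p=\theta&&\text{for every wire,}\\
&p\geq\theta-p',\quad p\geq\theta-p'',\quad p\leq2\theta-p'-p''&&\text{for every gate }p=\operatorname{NAND}(p',p''),\\
&{\pm R}(\pi(\ve y))\leq4r\,\bar p_R&&\text{for every relation }R,\\
&\textstyle\sum_i(x_i^++x_i^-)\leq2r\,\theta.
\end{align*}
With the slack variables inserted, these are homogeneous linear equations. Let $\Lambda$ be their solution space.
We will also use the conditions
\begin{equation}\label{compl}
p\,\bar p=0\ \text{ for every wire},\qquad p_T\,x_i^\pm=0\ \text{ for every test $T$ and }i\in T.
\end{equation}

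Let $\ve c_s$ be the point of $\Lambda$ with $\theta=1$ and $\ve x^\pm=\ve 1_s$, whose wires carry their values on
a fixed name of $s$. It is non-negative and satisfies (\ref{compl}). Let $K\ve x$ be the point of $\Lambda$ with
$\ve x^\pm=\pm\ve x$ at which $\theta$ and all $p,\bar p$ are zero. Then (i) and the bounds on the entries hold.
Beyond the first $2m$ coordinates, $\ve c_s+K\ve x$ differs from $\ve c_s$ only in the slack variables
$4r\bar p_R\mp R(\ve x)$. For $\ve x$ as in (ii) we have $R(\ve x)=0$ if $R$ is activated, and otherwise
$\bar p_R=1$ and $|R(\ve x)|\leq4r$. This proves (ii).

Now consider a factorization as in (iii). Applying $\pi$ on both sides gives the formula for $S$, since
$\pi(\ve c_s)=\ve 0$ and $\pi(K\ve x)=\ve x$. For $\ve f\perp\Lambda$ we get $\sum_l(\ve f^T\ve y_l)^2=0$, so every
$\ve y_l$ lies in $\Lambda$. The rows of $K$ belonging to wires vanish. Hence the factorized matrix has zeros
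in the positions corresponding to (\ref{compl}), and by non-negativity every $\ve y_l$ satisfies (\ref{compl}).

If $\ve y_l$ has $\theta=0$, the last inequality in the list gives $\pi(\ve y_l)=\ve 0$. Otherwise scale it to
$\theta=1$. Then all wires carry $0$ or $1$, and the gate inequalities say that they form the computation of the
circuit on the name of some pattern $s$. By (\ref{compl}), $\pi(\ve y_l)$ vanishes on all tests blocked by $s$.
The activated relations vanish at it because their $\bar p_R$ is zero. Thus $\pi(\ve y_l)\in V_s$.
\end{proof}

It remains to choose $\mu_s$ and $S$ so that the matrix in (iii) misses the completely positive cone by very
little, while almost all of its entries are equal to $1$.

\begin{proof}[Proof of Thm.\ \ref{thm}]
The upper bound in (b) is Lemma \ref{upper}. It implies the one in (a), because $n^2\leq2L$, we may take $H=2^L$,
and the case $n=1$ is trivial.

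For the lower bounds fix a sufficiently small absolute constant $\eta>0$. Let $d$ be large, $m=4\cdot8^d$, and
let $q$ be a prime between $m^\eta$ and $2m^\eta$. Then
\[
\kappa\leq d/6,\qquad5qr\leq m,\qquad n_0\leq2m+\sqrt m,
\]
and (\ref{count}) gives
\begin{equation}\label{growth}
q^N\geq m^{\eta m^2/200}.
\end{equation}

\smallskip\noindent{\itshape The weights.}
Put $D=h(h+1)m^3$ and $\mu_s=5q/D$ for $s\in\mathcal F$. These weights add up to at most $\frac12$. For each pair of
distinct vertices choose $\mu_{\{i,j\}}\in[\frac12,1]$ such that the patterns with $i,j\in I_s$ have total weight
exactly $1$. Then choose $\mu_{\{i\}}\in[1,2)$ such that the patterns with $i\in I_s$ have integer total weight.
All weights are multiples of $1/D$. For a symmetric $m\times m$ matrix $B$ supported on the edges of $\Gamma$ define
\[
M(B)=\sum_{s\in\mathcal P}\mu_s\ve c_s\ve c_s^T+K\Big(I+\frac BD\Big)K^T.
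\]
We use three such matrices $B$. They vanish outside five edges, where their entries are
\[
\begin{array}{c|ccccc}
&\alpha_0&\beta_0&\alpha_N&\beta_N&\gamma\\\hline
B_0&b_0&a_0&-b_N&-a_N&0\\
B_1&b_0&a_0&-1&-1&0\\
B_2&b_0&a_0&0&0&-1
\end{array}
\]

\smallskip\noindent{\itshape $M(B_1)$ is not completely positive.}
Otherwise Lemma \ref{select}(iii) and (\ref{psd}) would give $\langle A^*,I+B_1/D\rangle\geq0$. But $A^*$ has zero
diagonal and $a_N>1$, so
\[
\Big\langle A^*,I+\frac{B_1}D\Big\rangle=\frac2D\Big(2-a_N-\frac1{a_N}\Big)<0.
\]

\smallskip\noindent{\itshape $M(B_0)$ and $M(B_2)$ have rational cp-factorizations.}
With the data of Lemma \ref{system}, put $\ve x^{(s)}=\ve x_s(\ve z^{(s)})\in V_s\cap[-1,1]^m$ and
\[
W=\sum_{s\in\mathcal F\setminus\{N\}}\omega_s\,\ve x^{(s)}(\ve x^{(s)})^T.
\]
Since the matchings $E_s$ are induced, only the terms with $e\in E_s$ contribute to the entry of $W$ on an edge $e$.
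By (\ref{once}) and (\ref{tele}), $W$ therefore agrees with $B_0$ on all edges of $\Gamma$. The absolute values in a
row of $W$ add up to at most $m^2\cdot5qr\leq D/2$. Hence the matrix $P=I-(W-B_0)/D$ vanishes on the edges, and in
\[
P=\sum_{i<j}|p_{ij}|\,(\ve e_i\pm\ve e_j)(\ve e_i\pm\ve e_j)^T
+\sum_i\Big(p_{ii}-\sum_{j\neq i}|p_{ij}|\Big)\ve e_i\ve e_i^T,
\]
where the signs are those of the $p_{ij}$, the coefficients of the first sum lie in $[0,\frac12]$ and those of the
second in $[\frac12,1]$. Altogether we have a rational decomposition
\[
I+\frac{B_0}D=\frac WD+P=\sum_{s\in\mathcal P}\xi_s\,\ve x^{(s)}(\ve x^{(s)})^T
\quad\text{with }0\leq\xi_s\leq\mu_s,\ \ \ve x^{(s)}\in V_s\cap[-1,1]^m.
\]
It follows that
\[
M(B_0)=\sum_{s\in\mathcal P}\Big((\mu_s-\xi_s)\,\ve c_s\ve c_s^T
+\frac{\xi_s}2\sum_\pm(\ve c_s\pm K\ve x^{(s)})(\ve c_s\pm K\ve x^{(s)})^T\Big).
\]
All these vectors are non-negative by Lemma \ref{select}(ii), and every non-negative rational coefficient is a sum of
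four rational squares. For $B_2$ the argument is the same, with the term $s=N$ included in $W$ and (\ref{last})
added to (\ref{tele}).

\smallskip\noindent{\itshape Clearing denominators.}
Call a coordinate {\itshape special} if it is not among the first $2m$, or if it is $x_i^\pm$ for an endpoint $i$ of one
of the five edges in the table. At most $\sqrt m+20$ coordinates are special. Let $\Delta$ be the diagonal matrix with
entry $D^2$ at the special coordinates and $1$ elsewhere, and put
\[
M_k=\Delta\,M(B_k)\,\Delta\qquad(k=0,1,2).
\]
This scaling does not affect complete positivity or the existence of a rational cp-factorization.

Let $k\in\{1,2\}$. All entries of $M(B_k)$ are multiples of $1/D^2$. So the special rows of $M_k$ consist of integers,
and these are at most $(mh)^{O(1)}$ in absolute value. By Lemma \ref{select}(i) and the choice of the weights, the entry
for two non-special coordinates $x_i^\pm$, $x_j^\pm$ equals $1$ if $i\neq j$, and is an integer between $0$ and $m+3$ if
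$i=j$. Thus $M_1$ and $M_2$ are integer matrices. For $h=1$ their encoding length is
\begin{equation}\label{length}
O(m^2)+O(m\log m)+O(m^{3/2}\log m)=O(m^2).
\end{equation}

\smallskip\noindent{\itshape The complexity of certificates.}
We have $M_1-M_0=\Delta K(B_1-B_0)K^T\Delta/D$ and $|a_N-1|,|b_N-1|\leq3\rho_N$. So the absolute values of the entries
of $M_1-M_0$ add up to at most $(mh)^{O(1)}\rho_N$. Let $A$ be a certificate for $M_1$ of complexity $\ell$. Its entries
are at most $2^\ell$ in absolute value, and the product of the denominators in its upper triangle is at most $2^\ell$.
As $M_1$ is integral and $M_0$ is completely positive,
\[
2^{-\ell}\leq-\langle A,M_1\rangle\leq\langle A,M_0-M_1\rangle\leq2^\ell\,(mh)^{O(1)}\,(2h+1)^{-q^N}.
\]
With (\ref{growth}) we conclude that for large $d$ and all $h\geq1$
\begin{equation}\label{final}
\ell\geq\tfrac14\,m^{\eta m^2/200}\,\log_2(2h+1).
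\end{equation}

For (a) take $h=1$ and the largest $d$ for which the bound (\ref{length}) is at most $L$. Then $m^2=\Omega(L)$, and
(\ref{final}) gives $\ell\geq L^{\Omega(L)}$.

For (b) take the largest $d$ with $3m\leq n$, so that $m>n/24$. Pad $M_1$ with zeros to order $n$. A certificate for the
padded matrix restricts to one for $M_1$. Choose an absolute constant $C_1$ such that the entries are at most
$(mh)^{C_1}$ in absolute value. If $H\geq n^{2C_1}$ and $h=\lfloor H^{1/(2C_1)}\rfloor$, then they lie in $[-H,H]$, and
(\ref{final}) gives $\ell\geq n^{\Omega(n^2)}\log_2H$.
\end{proof}

\begin{proof}[Proof of Thm.\ \ref{thm2}]
Take $h=1$ and $d$ as in part (a). We have seen that $M_2$ is an integer matrix of encoding length at most $L$ with a
rational cp-factorization. Let $M_2=\sum_l\ve y_l\ve y_l^T$ be any cp-factorization, and put
$\ve t_l=\pi(\Delta^{-1}\ve y_l)$. By Lemma \ref{select}(iii), each $\ve t_l$ lies in some $V_s$ and
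$\sum_l\ve t_l\ve t_l^T=I+B_2/D$. Since
\[
\Big\langle A^*,I+\frac{B_2}D\Big\rangle=\frac2D\,(2a_0b_0-2)=0,
\]
inequality (\ref{psd}) forces $\ve t_l^TA^*\ve t_l=0$ for every $l$.

Let $i$ and $j$ be the left and right endpoint of the edge $\gamma$. As $B_2$ does not vanish there, some $\ve t_l$ is
non-zero at both $i$ and $j$. Because the matchings are induced, $V_N$ is the only one of our spaces containing such a
vector. So $\ve t_l=\ve x_N(\ve z)$ with $z_0\neq0$ and $F_N(\ve w^*,\ve z)=b_N(a_Nz_0-z_1)^2=0$. The four coordinates
$x_i^\pm,x_j^\pm$ are scaled alike by $\Delta$, so in $\ve y_l$ they satisfy
\begin{equation}\label{ratio}
\frac{x_j^--x_j^+}{x_i^+-x_i^-}=\frac{z_1}{z_0}=a_N=\frac{3^{q^N}+1}{3^{q^N}-1}.
\end{equation}
If the factorization is rational of complexity $\ell$, then clearing the four denominators turns the left hand side into
a quotient of integers of absolute value at most $2^\ell$. In lowest terms the right hand side has numerator
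$(3^{q^N}+1)/2$. Hence $\ell\geq q^N-1\geq L^{\Omega(L)}$.
\end{proof}

\begin{remark}
\leavevmode
\begin{enumerate}[(a)]
\item Every algorithm that answers a negative instance by writing down a certificate in binary needs $L^{\Omega(L)}$
steps in the worst case, so none runs in time $2^{O(L)}$. This applies to exact separation routines and to the procedure
of \cite{DSV2}, whatever pivot rule is used.

\item The $k$th P\'olya approximation of the copositive cone is given by the inequalities
$\ve p^TA\ve p\geq\sum_ip_ia_{ii}$ for all $\ve p\in\Z_{\geq0}^n$ with $\sum_ip_i=k+2$, see \cite{BdK}. If it contains a
certificate for $M$, then by Cramer's rule it contains one of complexity polynomial in $L$ and $\log(k+2)$. So for the
matrices of Thm.\ \ref{thm}(a), this hierarchy finds no certificate before level $2^{L^{\Omega(L)}}$.

\item Equation (\ref{ratio}) holds in every real cp-factorization of $M_2$. If the entries are algebraic, then one of the
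four numbers on its left has logarithmic Weil height $\Omega(q^N)$. The bound of Thm.\ \ref{thm2} therefore persists for
algebraic entries specified by their minimal polynomials.

\item Our bounds concern numbers that are written out. They do not exclude short descriptions by arithmetic circuits, and
they do not decide whether complete positivity is in NP. The matrix $M_2$ lies on the boundary of the completely positive
cone. We do not know whether matrices in the interior can also require rational factorizations of complexity
$L^{\Omega(L)}$.
\end{enumerate}
\end{remark}

\end{document}
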